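\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\caN}{\mathcal{N}}
\newcommand{\Eout}{\mathcal{E}_{\mathrm{out}}}
\newcommand{\Eblk}{\mathcal{E}_{\mathrm{blk}}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}

\title{Hardness of Approximating the Spectral Gap of\\ Submodular Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yoshida defined the normalized Laplacian of a submodular transformation and proved a Cheeger inequality for its smallest non-trivial eigenvalue $\lambda$. He also stated algorithms that approximate $\lambda$ within a polylogarithmic factor and an additive error $O(\epsilon B^2)$. Here $B$ is the largest Euclidean norm of a point in the base polytopes, and $\lambda\le B^2$ always holds.

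We show that, for every large constant $\rho$, it is NP-hard to distinguish $\lambda=O(B^2/\rho)$ from $\lambda=\Omega(B^2)$ for explicit symmetric transformations whose components depend on at most $\rho$ variables. This matches the known $O(\rho)$-approximation. The previous lower bound was logarithmic in $\rho$ and assumed the small set expansion hypothesis.

We then allow an additive error $\epsilon_0B^2$, for a small absolute constant $\epsilon_0$, on transformations with $n$ variables. Unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time algorithm achieves the factor $2^{\log^{1-\delta}n}$ in the general case, or the factor $\log^{1-\delta}n$ in the symmetric case, for any fixed $\delta>0$. Under this assumption, the guarantee stated for the general case is therefore false for small fixed $\epsilon$. For $\epsilon$ of order $1/\log n$, a query lower bound refutes the stated guarantees unconditionally in both cases.
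\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

The Cheeger inequality is useful in algorithms because it compares a hard quantity, the conductance of a graph, with an easy one, an eigenvalue. Yoshida~\cite{Yos19} extended the inequality to a setting that contains directed graphs, hypergraphs, and mutual information. This paper asks whether the eigenvalue remains easy in that setting.

A \emph{submodular transformation} on a set $V$ is a family $F=(F_e)_{e\in E}$ of submodular functions on $2^V$, called its \emph{components}. We always assume that $F_e\ge0$ and $F_e(\emptyset)=F_e(V)=0$, and we write $n=|V|$ and $m=|E|$. The transformation is \emph{symmetric} if $F_e(S)=F_e(V\setminus S)$ for all $e$ and $S$. The \emph{degree} $d(v)$, assumed positive, is the number of components that depend on $v$. The \emph{rank} is the largest number of variables on which one component depends.

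Let $f_e$ be the Lov\'asz extension of $F_e$, and put
\[
Q_F(x)=\sum_{e\in E}f_e(x)^2,\qquad \|x\|_d^2=\sum_{v\in V}d(v)x(v)^2 .
\]
The smallest non-trivial eigenvalue of the normalized Laplacian, or the \emph{spectral gap}, is
\[
\lambda_F=\min\Bigl\{\frac{Q_F(x)}{\|x\|_d^2}\;\Big|\;x\ne0,\ \sum_{v\in V}d(v)x(v)=0\Bigr\}.
\]
If the components take values in $[0,1]$, then the conductance $\phi_F$ of the cut function $\sum_eF_e$ lies between $\lambda_F/2$ and $2\sqrt{\lambda_F}$~\cite{Yos19}.

Let $B_F$ be the largest Euclidean norm of a point in the base polytope of a component. Then $\lambda_F\le B_F^2$. An \emph{$(\alpha,\epsilon)$-approximation algorithm} outputs, with probability at least $2/3$, a number $\tilde\lambda$ with
\[
\lambda_F\le\tilde\lambda\le\alpha\lambda_F+\epsilon B_F^2 .
\]
An algorithm that finds a vector also gives such a number, namely the Rayleigh quotient of the vector. Theorems~1.11 and~1.12 of~\cite{Yos19} state $(\alpha,O(\epsilon))$-approximation algorithms that use a value oracle, run in time $\poly(nm)^{\poly(1/\epsilon)}$, and achieve
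\begin{align}
\alpha&=O(\epsilon^{-2}\log n)&&\text{in the symmetric case},\label{eq:claim-sym}\\
\alpha&=O(\epsilon^{-4}\log^2n+\epsilon^{-2}\log n\log m)&&\text{in the general case}.\label{eq:claim-gen}
\end{align}
Two bounds with no additive error are known in the symmetric case. The factor $O(\log N)$ is achievable if each base polytope has at most $N$ extreme points~\cite{Yos19}. The factor $O(\rho)$ is achievable for fixed rank $\rho$, by the analysis of Li and Milenkovic~\cite{LM18} (see Remark~\ref{rem:upper}).

The strongest earlier lower bound for $\lambda_F$ that we know is $\Omega(\log\rho)$. It holds for hypergraphs and assumes the small set expansion hypothesis~\cite{Lou15,CLTZ18}. A recent preprint proves NP-hardness of every constant factor for a related objective, uniform sparsest cut~\cite{OAI26}.

\subsection{Our contributions}

Our hard instances use only two kinds of components.

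\begin{example}[Arcs]
The component of an arc $(u,v)$ has value $1$ on the sets that contain $u$ but not $v$, and value $0$ on all others. Its Lov\'asz extension is $(x(u)-x(v))_+$, where $a_+=\max\{a,0\}$. Its base polytope is the segment from $0$ to $\one_u-\one_v$.
\end{example}

\begin{example}[Matchings]\label{ex:matching}
Let $M$ be a non-empty set of disjoint pairs in $V$. Its component maps $S$ to $|M|^{-1/2}$ times the number of pairs cut by $S$. This function is symmetric and submodular, and its Lov\'asz extension is
\[
f_M(x)=\frac1{\sqrt{|M|}}\sum_{\{u,v\}\in M}|x(u)-x(v)| .
\]
Its base polytope is a cube with $2^{|M|}$ extreme points, each of norm $\sqrt2$. A matching with one pair is an ordinary edge.
\end{example}

A transformation made of arcs and matchings has $B_F^2=2$, and it can be given explicitly as a list. Our main result is the following.

\begin{theorem}\label{the:main}
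There are absolute constants $\epsilon_0>0$ and $C_0$ with the following property. Given a 3-CNF formula of size $s\ge2$ and a power of two $r\ge C_0$, one can deterministically construct
\begin{itemize}
\item a transformation made of arcs and matchings, in time $s^{O(\log r)}$, and
\item a symmetric transformation made of matchings, in time $s^{O(r)}$.
\end{itemize}
Each of these transformations $F$ has rank at most $C_0r$. If the formula is satisfiable, then $\lambda_F\le C_0/r$. Otherwise, $\lambda_F\ge2\epsilon_0B_F^2$.
\end{theorem}

In the unsatisfiable case, the spectral gap is within a constant factor of the largest possible value, however large $r$ is. This is why the following lower bounds tolerate an additive error. We begin with constant $r$.

\begin{corollary}\label{cor:rank}
There is $c>0$ such that, for every sufficiently large constant $\rho$, computing a $(c\rho,\epsilon_0)$-approximation for symmetric transformations of rank at most $\rho$ is NP-hard. For every sufficiently large constant $N$, computing a $(c\log N,\epsilon_0)$-approximation is NP-hard for symmetric transformations whose base polytopes have at most $N$ extreme points each.
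\end{corollary}

Thus the factors $O(\rho)$ and $O(\log N)$ are both optimal up to a constant. Next we let $r$ grow.

\begin{corollary}\label{cor:growing}
Fix $\delta\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\poly(\log s)})$, there is no polynomial-time
\begin{itemize}
\item[(i)] $(2^{\log^{1-\delta}(nm)},\epsilon_0)$-approximation algorithm for general transformations, and no polynomial-time
\item[(ii)] $(\log^{1-\delta}(nm),\epsilon_0)$-approximation algorithm for symmetric transformations.
\end{itemize}
To exclude a polynomial-time $(\poly(\log (nm)),\epsilon_0)$-approximation algorithm for general transformations, it suffices to assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(s^{O(\log\log s)})$.
\end{corollary}

Under these assumptions, \eqref{eq:claim-gen} is false for every sufficiently small fixed $\epsilon$, and the $\log n$ in~\eqref{eq:claim-sym} cannot be replaced by a smaller power of $\log n$.

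\begin{remark}
On our instances, $\sum_eF_e$ is the cut function of a weighted directed graph. Replacing each vertex $v$ with $d(v)$ inseparable copies turns conductance into directed sparsest cut, so $\phi_F$ can be approximated within $O(\sqrt{\log(nm)})$~\cite{ACMM05}. Under the assumption of Corollary~\ref{cor:growing}, the eigenvalue of these instances is therefore much harder to approximate than their conductance.
\end{remark}

Our last result concerns the dependence on $\epsilon$ and needs no complexity assumption.

\begin{theorem}\label{the:query}
Let $n=8t^4$ for an integer $t\ge20$. Every $\bigl(\frac t{20},\frac1{20(1+\ln n)}\bigr)$-approximation algorithm for symmetric transformations with $n$ variables and two components makes at least $2^t/6$ value queries in the worst case.
\end{theorem}

If $\epsilon$ is a small multiple of $1/\log n$, then~\eqref{eq:claim-sym} and~\eqref{eq:claim-gen} promise a polylogarithmic factor in quasi-polynomial time. By Theorem~\ref{the:query}, neither statement is true for all $\epsilon>0$.

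\subsection{Proof sketch}

A set that cuts $j$ pairs of a matching of size $r$ pays $j^2/r$. Relative to $j$, this cost is negligible when $j=1$ and constant when $j=\Omega(r)$. A matching can therefore test whether a set occupies a constant fraction of a block of $r$ vertices. It says little about the intermediate densities between $1/r$ and a constant. The main task is to exclude all of these densities with only a constant loss.

We start from a weighted directed graph in which each \emph{term}, a tuple of literals, points to its literals. A satisfying assignment gives a set with no outgoing arc, most of whose weight lies on terms. If the formula is unsatisfiable, then a set with no outgoing arc has most of its weight on literals, provided that it never contains both a literal and its negation.

We take the $k$-th Cartesian power of this graph and merge all tuples having at most $k/2$ terms into a ground vertex. The set that comes from a satisfying assignment loses only a $2^{-\Omega(k)}$ fraction of its weight to the ground. In the unsatisfiable case, every set avoiding the ground has a constant fraction of outgoing arcs, unless it often contains two tuples that differ by negating one coordinate.

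To exclude such pairs, we divide the power by a linear code, acting by negations. The sign patterns of a tuple then form a block $\bbF_2^\ell$ of size $r=2^\ell$. If the columns of the parity-check matrix have small bias, then negations of single coordinates form an expander on each block. A set containing many such pairs must have constant density in its blocks, and the matchings detect this. Since $k=O(\ell)$ columns suffice, we obtain the gap $r$ with size $s^{O(\log r)}$.

In the symmetric case, incoming arcs also have a cost. We bundle the arcs leaving a tuple into one matching and use the Hamming code. A tuple outside the intended set can then enter it through only one of its $k=r-1$ coordinates, so incoming arcs have relative cost $O(1/r)$.

Quotients of the cube by linear codes were used by Khot and Naor~\cite{KN06} for non-embeddability results. Compressing the labels of a product game by linear maps is familiar from the work of Khot, Minzer, and Safra~\cite{KMS17}. Theorem~\ref{the:query} adapts the hidden-set functions of Svitkina and Fleischer~\cite{SF11} and Goemans et al.~\cite{GHIM09}. What we add there is a modification that keeps $B_F^2$ logarithmic.

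\subsection{Discussions}

The arguments for~\eqref{eq:claim-sym} and~\eqref{eq:claim-gen} rely on Theorem~5.5 of~\cite{Yos19}. It asserts that a base polytope of Euclidean radius $B$ can be covered by polynomially many balls of radius $\epsilon B$. The cube of Example~\ref{ex:matching} is a counterexample. Two of its extreme points in one ball of radius $B/4$ differ in at most $|M|/16$ signs, so $2^{\Omega(|M|)}$ balls are needed. The proof in~\cite{Yos19} groups points by their $\ell_2$-norm and then applies a lemma that needs a bound on their $\ell_1$-norm. Our results show that the guarantees cannot be recovered in full by another algorithm. They do not contradict the Cheeger inequality of~\cite{Yos19} or its bounds in terms of the number of extreme points.

Large matchings are essential to our construction. For directed graphs, Lau, Tung, and Wang~\cite{LTW23} certify constant conductance in polynomial time. Together with the Cheeger inequality, this separates a constant spectral gap from a sufficiently smaller one.

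We leave open whether the symmetric case has a polynomial-time $(O_\epsilon(\log n),\epsilon)$-approximation for each fixed $\epsilon$. By Corollary~\ref{cor:growing}, under its assumption, such an algorithm would be nearly optimal. We have not tried to optimize $\epsilon_0$, and our value is very small.

\subsection{Organization}

Section~\ref{sec:pre} collects the facts that we use. Section~\ref{sec:product} constructs and analyzes the quotient graph. Section~\ref{sec:hardness} converts it into submodular transformations and proves Theorem~\ref{the:main} and its corollaries. Section~\ref{sec:query} proves Theorem~\ref{the:query}.

\section{Preliminaries}\label{sec:pre}

For a function $w$ on a finite set, we write $w(S)=\sum_{v\in S}w(v)$, and we put $\vol(S)=d(S)$. The base polytope of a component is
\[
B(F_e)=\{b\in\bbR^V\mid b(V)=0,\ b(S)\le F_e(S)\text{ for all }S\subseteq V\}.
\]
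The Lov\'asz extension has the two standard expressions
\[
f_e(x)=\max_{b\in B(F_e)}\langle b,x\rangle=\int_{-\infty}^{\infty}F_e(\{v\mid x(v)>\theta\})\,d\theta .
\]

\begin{lemma}\label{lem:basic}
The function $\sqrt{Q_F}$ is subadditive, is invariant under adding constants, and satisfies $\sqrt{Q_F(x)}\le B_F\|x\|_d$. Moreover, $\lambda_F\le2Q_F(\one_S)/\vol(S)$ whenever $0<\vol(S)\le\vol(V)/2$.
\end{lemma}
\begin{proof}
Each $f_e$ is non-negative, subadditive, and invariant under adding constants. This gives the first two claims. Points of $B(F_e)$ vanish at the variables on which $F_e$ does not depend, so the third follows from the Cauchy--Schwarz inequality. For the last, use the vector $\one_S-\frac{\vol(S)}{\vol(V)}\one$, whose squared $d$-norm is at least $\vol(S)/2$.
\end{proof}

A two-coloring \emph{splits} a set if the set receives both colors.

\begin{theorem}[H{\aa}stad~\cite{Has01}]\label{the:hastad}
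There is a polynomial-time reduction from 3-CNF formulas to non-empty lists of four-element sets with the following property. If the formula is satisfiable, then some two-coloring splits all the sets. Otherwise, every two-coloring splits at most a $9/10$ fraction of them.
\end{theorem}

A sequence $h_1,\dots,h_k\in\bbF_2^\ell$ is \emph{$\beta$-biased} if $\bigl|\frac1k\sum_i(-1)^{\langle\xi,h_i\rangle}\bigr|\le\beta$ for every non-zero $\xi\in\bbF_2^\ell$. If $\beta<1$, then such a sequence spans $\bbF_2^\ell$. The characters diagonalize the operator that averages over translations by the $h_i$. Hence every $y\colon\bbF_2^\ell\to\bbR$ satisfies
\begin{equation}\label{eq:mixing}
\frac1k\sum_{i=1}^k\sum_{v}y(v)y(v+h_i)\le2^{-\ell}\Bigl(\sum_vy(v)\Bigr)^2+\beta\sum_vy(v)^2 .
\end{equation}

\begin{theorem}[Naor and Naor~\cite{NN93}]\label{the:bias}
For each fixed $\beta>0$, a $\beta$-biased sequence in $\bbF_2^\ell$ of length $O(\ell)$ can be constructed in time $\poly(\ell)$.
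\end{theorem}

\section{Cartesian Powers Modulo a Code}\label{sec:product}

In this section, we build the weighted directed graph behind both reductions. Section~\ref{subsec:terms} describes one coordinate, Section~\ref{subsec:quotient} defines the graph, and Section~\ref{subsec:analysis} analyzes it. We fix a formula of size $s$ and the constants
\[
g=50,\qquad q=4g,\qquad K=2\cdot14^g,\qquad\beta=\frac1{6qK}.
\]

\subsection{Literals and terms}\label{subsec:terms}

Apply Theorem~\ref{the:hastad}, and let $X$ be the union of the sets in the list. A \emph{literal} is an element of $\Lambda=X\times\{0,1\}$. Its negation is $\neg(x,b)=(x,1-b)$. A set $A\subseteq\Lambda$ is \emph{consistent} if $A\cap\neg A=\emptyset$.

An \emph{atom} consists of a member of the list, an ordering of its four elements, and one of the $14$ colorings that split it. An atom thus specifies four literals in order. A \emph{term} is a sequence of $g$ atoms. Let $T$ be the set of terms, and let $\pi_1(\tau),\dots,\pi_q(\tau)$ be the literals of $\tau\in T$. Reversing all colors defines a negation on $T$, which has no fixed point and commutes with each $\pi_a$.

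Let $\Sigma$ be the disjoint union of $\Lambda$ and $T$, with weights
\[
w(\tau)=K\quad(\tau\in T),\qquad w(u)=|\pi_1^{-1}(u)|\quad(u\in\Lambda).
\]
The weights are positive integers and are invariant under negation. Both they and $|\Sigma|$ are at most $s^{O(1)}$. Since atoms occur in every ordering, $|\pi_a^{-1}(u)|$ does not depend on $a$. Therefore
\begin{equation}\label{eq:marginal}
w(\pi_a^{-1}(u))=Kw(u)\qquad(u\in\Lambda,\ a\in[q]).
\end{equation}
For $A\subseteq\Lambda$, let $T(A)$ be the set of terms all of whose literals lie in $A$.

\begin{lemma}\label{lem:base}
If the formula is satisfiable, then some non-empty consistent set $A$ has $w(T(A))\ge3w(A)$. Otherwise, all $A\subseteq\Lambda$ and $U\subseteq T$ satisfy
\begin{equation}\label{eq:base}
w(U)\le\frac13w(A)+qK\,w(A\cap\neg A)+\sum_{a=1}^qw(\{\tau\in U\mid\pi_a(\tau)\notin A\}).
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma(A)$ be the fraction of atoms whose four literals lie in $A$. Then $w(T(A))=K\gamma(A)^g|T|$. If $A$ is the set of literals of a coloring that splits every set, then $\gamma(A)=1/14$ and $w(A)=|T|/2$. Hence $w(T(A))=4w(A)$.

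Suppose that the formula is unsatisfiable, and let $A_0$ be consistent. Extending $A_0$ to a coloring shows that $\gamma(A_0)\le0.9/14$. Considering only the first literal of an atom shows that $\gamma(A_0)\le w(A_0)/|T|$. Thus
\[
w(T(A_0))\le K(0.9/14)^{g-1}w(A_0)=28\cdot0.9^{49}\,w(A_0)\le\tfrac13w(A_0).
\]
Given $A$ and $U$, take $A_0=A\setminus\neg A$. A term of $U$ lies in $T(A_0)$, or has a literal in $A\cap\neg A$, or has a literal outside $A$. By the last display and~\eqref{eq:marginal}, these three cases are bounded by the three summands in~\eqref{eq:base}.
\end{proof}

\subsection{The quotient graph}\label{subsec:quotient}

Let $r=2^\ell$ with $\ell\ge1$, and fix a $\beta$-biased sequence $h_1,\dots,h_k\in\bbF_2^\ell$ with $k\ge32\ell$. Define the code
\[
C=\Bigl\{c\in\bbF_2^k\;\Big|\;\sum_ic_ih_i=0\Bigr\}.
\]
Give a tuple $\omega\in\Sigma^k$ the weight $\prod_iw(\omega_i)$. The group $\bbF_2^k$ acts freely on $\Sigma^k$, where $c\cdot\omega$ is obtained by negating the coordinates $i$ with $c_i=1$. The action preserves both the weight and the set of coordinates that hold terms.

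A tuple is \emph{live} if more than $k/2$ of its coordinates are terms. A \emph{node} is a $C$-orbit of live tuples, and $\caN$ is the set of nodes. The weight $w(v)$ of a node is the weight of any one of its tuples. Consequently, the tuples belonging to a set $S\subseteq\caN$ have total weight $|C|w(S)$.

The group $\bbF_2^k/C\cong\bbF_2^\ell$ acts freely on $\caN$. We write this action additively, so that negating coordinate $i$ sends $v$ to $v+h_i$. Its orbits are called \emph{blocks}. A block $O$ consists of $r$ nodes of the same weight $w_O$.

Let $P=[k]\times[q]$ and $R=|P|=kq$. A pair $p=(i,a)$ is a \emph{port} of a node $v$ if coordinate $i$ of $v$ holds a term. The set $P(v)$ of ports of $v$ satisfies $R/2<|P(v)|\le R$. For $p=(i,a)\in P(v)$, choose a tuple $\omega\in v$ and replace $\omega_i$ by $\pi_a(\omega_i)$. If the result is live, let $\pi_p(v)$ be its node. Otherwise, let $\pi_p(v)$ be a new symbol $\bot$, the \emph{ground}. This does not depend on the choice of $\omega$, because $\pi_a$ commutes with negation. We have $\pi_p(v)\ne v$, since the number of terms decreases. Equation~\eqref{eq:marginal} gives
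\begin{equation}\label{eq:inflow}
\sum_{u\in\caN:\ p\in P(u),\ \pi_p(u)=v}w(u)\le Kw(v)\qquad(v\in\caN,\ p\in P).
\end{equation}

For $y\in\bbR^{\caN}$, we set $y(\bot)=0$ and $\|y\|_w^2=\sum_vw(v)y(v)^2$. We use two energies:
\[
\Eout(y)=\sum_{v\in\caN}w(v)\Bigl(\frac1R\sum_{p\in P(v)}\bigl(y(v)-y(\pi_p(v))\bigr)_+\Bigr)^2,\qquad
\Eblk(y)=\sum_{O}\frac{w_O}{r}\Bigl(\sum_{v\in O}|y(v)|\Bigr)^2 .
\]

\subsection{Analysis}\label{subsec:analysis}

The constant in the first lemma depends on neither $k$ nor $r$.

\begin{lemma}\label{lem:no}
If the formula is unsatisfiable, then every non-negative $y\in\bbR^{\caN}$ satisfies
\[
\|y\|_w^2\le144\,qK\bigl(\Eout(y)+\Eblk(y)\bigr).
\]
\end{lemma}
\begin{proof}
We first prove an inequality for a set $S\subseteq\caN$. Let $S_i$ consist of the nodes of $S$ that hold a term in coordinate $i$. Fix $i$ and the entries of a tuple in all other coordinates. Let $A$ and $U$ be the sets of literals and of terms, respectively, that complete these entries to a tuple belonging to a node of $S$. Apply~\eqref{eq:base}, multiply by the product of the weights of the fixed entries, sum over these entries, and divide by $|C|$. We obtain
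\[
w(S_i)\le\frac13w(S\setminus S_i)+qK\,w\bigl(S\cap(S+h_i)\bigr)+\sum_{a=1}^qw(\{v\in S_i\mid\pi_{(i,a)}(v)\notin S\}).
\]
Every node has more than $k/2$ terms. Hence the average of $w(S_i)$ over $i$ is at least $w(S)/2$, and the average of $w(S\setminus S_i)$ is at most $w(S)/2$. It follows that
\[
\frac13w(S)\le\frac{qK}k\sum_{i=1}^kw\bigl(S\cap(S+h_i)\bigr)+\frac1k\sum_{v\in S}w(v)\,\bigl|\{p\in P(v)\mid\pi_p(v)\notin S\}\bigr| .
\]
Apply this to $S=\{v\mid y(v)^2>\theta\}$ and integrate over $\theta>0$:
\begin{align*}
\frac13\|y\|_w^2\le{}&\frac{qK}k\sum_{i=1}^k\sum_vw(v)\min\{y(v)^2,y(v+h_i)^2\}\\
&+\frac1k\sum_vw(v)\sum_{p\in P(v)}\bigl(y(v)^2-y(\pi_p(v))^2\bigr)_+ .
\end{align*}
For $a,b\ge0$ we have $\min\{a^2,b^2\}\le ab$. By~\eqref{eq:mixing}, applied in each block, the first summand is at most
\[
qK\bigl(\Eblk(y)+\beta\|y\|_w^2\bigr)=qK\,\Eblk(y)+\tfrac16\|y\|_w^2 .
\]
For $a,b\ge0$ we also have $(a^2-b^2)_+\le2a(a-b)_+$. Since $1/k=q/R$, the Cauchy--Schwarz inequality bounds the second summand by
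\[
2q\|y\|_w\sqrt{\Eout(y)}\le\tfrac1{12}\|y\|_w^2+12q^2\Eout(y).
\]
Therefore $\frac1{12}\|y\|_w^2\le qK\,\Eblk(y)+12q^2\Eout(y)$. The claim follows because $q\le K$.
\end{proof}

For $S\subseteq\caN$, let $\partial S$ be the set of nodes $v\in S$ having a port $p$ with $\pi_p(v)\notin S$.

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, then there is a non-empty set $S\subseteq\caN$ with the following properties.
\begin{itemize}
\item[(i)] Each block contains at most one node of $S$.
\item[(ii)] We have $w(\partial S)\le2w(S)/r$.
\item[(iii)] If $h_1,\dots,h_k$ are distinct and non-zero, then each node $u\notin S$ has at most $q$ ports $p$ with $\pi_p(u)\in S$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $A$ from Lemma~\ref{lem:base}, and put $\Delta=A\cup T(A)\subseteq\Sigma$. Since $A$ is consistent, $\Delta\cap\neg\Delta=\emptyset$. Hence each $\bbF_2^k$-orbit contains at most one tuple of $\Delta^k$. Let $S$ be the set of nodes that contain a tuple of $\Delta^k$. Then (i) holds, and $S$ is in weight-preserving bijection with the live tuples of $\Delta^k$.

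Replacing a term of $\Delta$ by one of its literals gives an element of $\Delta$. A port can therefore leave $S$ only by leading to $\bot$, so nodes of $\partial S$ have at most $k/2+1$ terms. Sample a tuple of $\Delta^k$ with probability proportional to its weight. Its coordinates are independent, and each is a term with probability at least $3/4$. As $k/2+1\le3k/4-k/8$, Hoeffding's inequality shows that the tuple has at most $k/2+1$ terms with probability at most $e^{-k/32}\le1/r$. In particular, it is live with probability at least $1/2$. This proves that $S$ is non-empty and that (ii) holds.

For (iii), suppose that ports $(i,a)$ and $(i',a')$ of a node $u$ both lead into $S$, where $i\ne i'$. Choose $\omega\in u$. There are $c,c'\in C$ such that $c\cdot\omega$ lies in $\Delta$ at every coordinate other than $i$, and $c'\cdot\omega$ lies in $\Delta$ at every coordinate other than $i'$. Since $\Delta\cap\neg\Delta=\emptyset$, the words $c$ and $c'$ agree outside $\{i,i'\}$. By the assumption on the $h_j$, the code $C$ has no word of weight one or two, so $c=c'$. Then $c\cdot\omega\in\Delta^k$, and thus $u\in S$. Consequently, for $u\notin S$, all ports leading into $S$ belong to one coordinate.
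\end{proof}

\section{Hardness of Approximating the Smallest Non-trivial Eigenvalue}\label{sec:hardness}

In this section, we realize the two energies by arcs and matchings. Degrees count components, so we express weights by repeating components. We also replace each node by $R$ vertices. This lets us bundle its ports into a matching without overloading the degrees of its neighbors.

\subsection{Construction}

There is a general version and a symmetric version.
\begin{itemize}
\item In the general version, $h_1,\dots,h_k$ is the sequence of Theorem~\ref{the:bias} repeated $32$ times. That sequence spans $\bbF_2^\ell$, so $32\ell\le k=O(\ell)$.
\item In the symmetric version, $h_1,\dots,h_k$ are the $k=r-1$ non-zero vectors of $\bbF_2^\ell$. Their bias is $1/(r-1)$. If $r$ exceeds an absolute constant, then this is at most $\beta$, and $k\ge32\ell$.
\end{itemize}

Let $V=(\caN\times P)\cup Z$, where $Z$ is a set of $\max\{r,R\}$ new vertices representing the ground. Choose $R$ distinct vertices of $Z$ and name them $(\bot,p)$ for $p\in P$. For $v\in\caN$, define
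\[
M_v=\bigl\{\{(v,p),(\pi_p(v),p)\}\mid p\in P(v)\bigr\}.
\]
This is a matching, because different pairs have different second coordinates. The transformation $F$ has the following components.
\begin{itemize}
\item[(a)] For each $v\in\caN$, take $w(v)$ copies of every edge of the complete graph on $\{v\}\times P$.
\item[(b)] For each block $O$ and each $p\in P$, take $Rw_O$ copies of a matching that pairs $O\times\{p\}$ with $r$ vertices of $Z$.
\item[(c)] In the symmetric version, take $Rw(v)$ copies of $M_v$ for each $v\in\caN$.

In the general version, for each $v\in\caN$, take $Rw(v)$ copies of the arc from $(v,p)$ to $(\pi_p(v),p)$ for each $p\in P(v)$. Also take $Rw(v)$ copies of the arc from $(\bot,p)$ to $(v,p)$ for each $p\in P$.
\item[(d)] Let $W$ be the sum of all degrees produced by (a)--(c). Take $W$ copies of every edge of the complete graph on $Z$.
\end{itemize}

By~\eqref{eq:inflow}, the degrees satisfy
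\begin{equation}\label{eq:degree}
Rw(v)\le d(v,p)\le(K+4)Rw(v)\quad(v\in\caN),\qquad W\le d(z)\le|Z|W\quad(z\in Z).
\end{equation}
The rank is $2r$ in the general version and at most $2qr$ in the symmetric version. The number of tuples, their weights, and $r\le2^k$ are all at most $s^{O(k)}$. Hence $F$ can be written down, with all repetitions, in time $s^{O(k)}$.

If rational values are required, each factor $|M|^{-1/2}$ can be rounded down to a power of two. This keeps $B_F^2=2$ and changes $\lambda_F$ by a factor of at most four.

\subsection{Lower bound on the eigenvalue}

\begin{lemma}\label{lem:soundness}
If the formula is unsatisfiable, then $\lambda_F$ is at least a positive absolute constant in both versions.
\end{lemma}
\begin{proof}
For $y\in\bbR^{\caN}$, define $\hat y\in\bbR^V$ by $\hat y(v,p)=y(v)$ for $v\in\caN$, and by $\hat y=0$ on $Z$. We first treat vectors of this form. The components (b) contribute $R^2\Eblk(y)$ to $Q_F(\hat y)$.

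In the symmetric version, the components (c) contribute
\[
\sum_v\frac{Rw(v)}{|P(v)|}\Bigl(\sum_{p\in P(v)}|y(v)-y(\pi_p(v))|\Bigr)^2\ge R^2\Eout(|y|),
\]
and we apply Lemma~\ref{lem:no} to $|y|$.

In the general version, the arcs along ports contribute
\[
\sum_vRw(v)\sum_{p\in P(v)}\bigl(y(v)-y(\pi_p(v))\bigr)_+^2\ge R^2\Eout(y)\ge R^2\Eout(y_+).
\]
Here we used the Cauchy--Schwarz inequality and $(a_+-b_+)_+\le(a-b)_+$. The arcs leaving the ground contribute $R^2\|(-y)_+\|_w^2$. Since $\Eblk(y)\ge\Eblk(y_+)$, we can apply Lemma~\ref{lem:no} to $y_+$.

In both versions we obtain $R^2\|y\|_w^2\le144qK\,Q_F(\hat y)$. By~\eqref{eq:degree},
\begin{equation}\label{eq:lift}
\|\hat y\|_d\le L\sqrt{Q_F(\hat y)},\qquad\text{where }L=12\sqrt{qK(K+4)}.
\end{equation}

Now let $x\in\bbR^V$ satisfy $\sum_ud(u)x(u)=0$. Subtract a constant to obtain a vector $x'$ whose unweighted average on $Z$ is zero. Then $Q_F(x')=Q_F(x)$ and $\|x'\|_d\ge\|x\|_d$. Let $y(v)$ be the unweighted average of $x'$ on $\{v\}\times P$, and put $\eta=x'-\hat y$. The components (a) and (d), together with~\eqref{eq:degree}, give
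\[
Q_F(x)\ge\sum_{v\in\caN}Rw(v)\sum_{p\in P}\eta(v,p)^2+|Z|W\sum_{z\in Z}\eta(z)^2\ge\frac{\|\eta\|_d^2}{K+4}.
\]
By Lemma~\ref{lem:basic}, $\sqrt{Q_F(\hat y)}\le\sqrt{Q_F(x)}+\sqrt2\|\eta\|_d$. Combining these bounds with~\eqref{eq:lift}, we get
\[
\|x\|_d\le\|\hat y\|_d+\|\eta\|_d\le\Bigl(L+(\sqrt2L+1)\sqrt{K+4}\Bigr)\sqrt{Q_F(x)}.\qedhere
\]
\end{proof}

\subsection{Upper bound on the eigenvalue}

\begin{lemma}\label{lem:completeness}
If the formula is satisfiable, then $\lambda_F\le6/r$ in the general version, and $\lambda_F\le6/r+4K/(r-1)$ in the symmetric version.
\end{lemma}
\begin{proof}
Take $S$ from Lemma~\ref{lem:yes}, and let $x$ be the indicator vector of $S\times P$. We have
\[
R^2w(S)\le\vol(S\times P)\le W\le\vol(Z).
\]
Hence Lemma~\ref{lem:basic} gives $\lambda_F\le2Q_F(x)/(R^2w(S))$.

The components (a) and (d) vanish on $x$. By Lemma~\ref{lem:yes}(i), the components (b) contribute $R^2w(S)/r$. In either version, the components (c) associated with nodes $v\in S$ contribute at most $R^2w(\partial S)\le2R^2w(S)/r$. In the general version no other arc leaves $S\times P$, and the first bound follows.

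In the symmetric version we must also count the matchings $M_u$ with $u\notin S$. Let $j(u)$ be the number of ports of $u$ leading into $S$. Lemma~\ref{lem:yes}(iii) gives $j(u)\le q$, and~\eqref{eq:inflow} gives $\sum_uw(u)j(u)\le KRw(S)$. Since $|P(u)|>R/2$, these matchings contribute
\[
\sum_{u\notin S}\frac{Rw(u)j(u)^2}{|P(u)|}\le2q\sum_{u\notin S}w(u)j(u)\le2qKRw(S)=\frac{2K}{k}R^2w(S).
\]
As $k=r-1$, the second bound follows.
\end{proof}

\subsection{Proofs of the hardness results}

\begin{proof}[Proof of Theorem~\ref{the:main}]
The construction takes time $s^{O(k)}$, where $k=O(\log r)$ in the general version and $k=r-1$ in the symmetric version. The rank is at most $2qr$, and $B_F^2=2$. Lemmas~\ref{lem:soundness} and~\ref{lem:completeness} give the two bounds on $\lambda_F$ for suitable $\epsilon_0$ and $C_0$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:rank} and~\ref{cor:growing}]
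Suppose that $\alpha<2\epsilon_0r/C_0$. On the instances of Theorem~\ref{the:main}, an $(\alpha,\epsilon_0)$-approximation is less than $4\epsilon_0$ if the formula is satisfiable, and at least $4\epsilon_0$ otherwise. It therefore decides satisfiability, and it remains to choose $r$.

For rank $\rho$, use the symmetric version, with $r$ the largest power of two not exceeding $\rho/C_0$. The reduction takes polynomial time. The base polytopes have at most $2^{\rho/2}$ extreme points, so the choice $\rho=\lfloor2\log_2N\rfloor$ gives the statement about $N$.

For Corollary~\ref{cor:growing}(i), use the general version with $\ell=\lceil(\log s)^{1/\delta}\rceil$. Then $\log(nm)=O(\ell\log s)=O(\ell^{1+\delta})$. Hence $\log^{1-\delta}(nm)=O(\ell^{1-\delta^2})$, which gives $\alpha=o(r)$.

For (ii), use the symmetric version with $r=\Theta((\log s)^{1/\delta})$. Then $\log(nm)=O(r^{1+\delta})$, so $\alpha=O(r^{1-\delta^2})=o(r)$. Both reductions take quasi-polynomial time.

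Finally, suppose that $\alpha=O(\log^b(nm))$ for a constant $b>0$. Use the general version with $r=\Theta(\log^{b+1}s)$. Then $\log(nm)=O(\log s\log\log s)$, so $\alpha=o(r)$, and the total time is $s^{O(\log\log s)}$.
\end{proof}

\begin{remark}\label{rem:upper}
We recall the upper bound that matches Corollary~\ref{cor:rank}, following~\cite{LM18}. Let $F$ be symmetric of fixed rank $\rho$. Let $\sigma$ be the minimum of $\sum_e\max_{b\in B(F_e)}\|Yb\|_2^2$ over matrices $Y$ whose columns satisfy $\sum_vd(v)Y_v=0$ and $\sum_vd(v)\|Y_v\|_2^2=1$. Only extreme points $b$ matter, so this is a semidefinite program of polynomial size. Since $B(F_e)=-B(F_e)$, we have $\sigma\le\lambda_F$.

Take an optimal $Y$ and a standard Gaussian vector $\xi$, and put $x=Y^\top\xi$. Let $\Pi_e$ project onto the span of the at most $\rho$ columns on which $F_e$ depends. Then $f_e(x)\le\|\Pi_e\xi\|_2\max_{b\in B(F_e)}\|Yb\|_2$. Thus $\mathbb{E}\,Q_F(x)\le\rho\sigma$, while $\mathbb{E}\|x\|_d^2=1$, and so $\lambda_F\le\rho\sigma$. The factor $O(\sqrt\rho)$ quoted in connection with~\cite{LM18} is the resulting loss for conductance, after the square root in the Cheeger inequality.
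\end{remark}

\section{Query Complexity for Small Additive Error}\label{sec:query}

In this section, we prove Theorem~\ref{the:query}. Let $|V|=n=8t^4$. For a monotone submodular function $G$ with $G(\emptyset)=0$, define
\[
G^{\mathrm{sym}}(S)=\min\{G(S),G(V\setminus S)\}.
\]
This symmetric function is submodular. If the minima for $S$ and $S'$ are attained on the same side, this follows from the submodularity of $G$. In the other case it follows from monotonicity, which gives $G(S)+G(V\setminus S')\ge G(S\cap S')+G(V\setminus(S\cup S'))$.

For $H\subseteq V$, define
\[
G_H(S)=\min\{|S|,\ t+|S\setminus H|,\ t^3\},\qquad J(S)=\min\{t^{-3/2}|S|,\ \sqrt{|S|}\}.
\]
The function $G_H$ is the rank function of a truncated partition matroid, as in~\cite{SF11,GHIM09}. Both $\sqrt{G_H}$ and $J$ are monotone and submodular, being concave non-decreasing functions of monotone submodular functions. Let $F^H$ have the two components $(\sqrt{G_H})^{\mathrm{sym}}$ and $J^{\mathrm{sym}}$. Both are positive on singletons, so every degree is two.

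\begin{lemma}\label{lem:query-gap}
We have $B_{F^H}^2\le2(1+\ln n)$ for every $H$. Moreover, $\lambda_{F^\emptyset}\ge1/4$, and $\lambda_{F^H}\le2/t$ whenever $|H|=t^2$.
\end{lemma}
\begin{proof}
Both components are symmetric and at most $\sqrt{|S|}$. Hence a point $b$ of either base polytope satisfies $|b(S)|\le\sqrt{|S|}$ for every $S$. The $j$-th largest entry of $b$ is therefore at most $1/\sqrt j$, and the same holds for $-b$. Thus $\|b\|_2^2\le2\sum_{j\le n}1/j\le2(1+\ln n)$.

For $|S|\le n/2$, the two components of $F^\emptyset$ sum to at least $\sqrt{|S|}$. Let $x\perp\one$, and let $\mu$ be a median of its entries. By symmetry and the triangle inequality, the two Lov\'asz extensions satisfy
\[
f_1(x)+f_2(x)\ge\int_0^\infty\bigl(\|\one_{\{x>\mu+\theta\}}\|_2+\|\one_{\{x<\mu-\theta\}}\|_2\bigr)\,d\theta\ge\|x-\mu\one\|_2\ge\|x\|_2 .
\]
Hence $Q_{F^\emptyset}(x)\ge\|x\|_2^2/2=\|x\|_d^2/4$.

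If $|H|=t^2$, then both components of $F^H$ are at most $\sqrt t$ on $H$, and $\vol(H)=2t^2$. Lemma~\ref{lem:basic} gives $\lambda_{F^H}\le2/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:query}]
Let $H$ be a uniformly random set of size $t^2$. Fix $S\subseteq V$ and a subset $S'\subseteq S$ of size $\min\{|S|,t^3\}$. If $G_H(S)\ne G_\emptyset(S)$, then $t+|S\setminus H|<|S'|$, and so $|S'\cap H|>t$. This has probability at most
\[
\binom{t^3}{t}\Bigl(\frac{t^2}n\Bigr)^t\le\Bigl(\frac e8\Bigr)^t\le2^{-t}.
\]
Applying this bound to $S$ and to its complement, we see that a fixed query distinguishes $F^H$ from $F^\emptyset$ with probability at most $2^{1-t}$.

Suppose that the algorithm makes at most $\kappa$ queries. Fix its random bits and follow its run on $F^\emptyset$. By the union bound, its run on $F^H$ is identical except with probability at most $\kappa2^{1-t}$. By Lemma~\ref{lem:query-gap}, a correct output is at least $1/4$ on $F^\emptyset$ and at most $1/10+1/10$ on $F^H$. The algorithm is correct with probability at least $2/3$ on each input, so $\kappa2^{1-t}\ge1/3$.
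\end{proof}

\begin{thebibliography}{99}

\bibitem{ACMM05} A.~Agarwal, M.~Charikar, K.~Makarychev, and Y.~Makarychev. $O(\sqrt{\log n})$ approximation algorithms for min UnCut, min 2CNF deletion, and directed cut problems. In \emph{STOC}, 2005.

\bibitem{CLTZ18} T-H.~H. Chan, A.~Louis, Z.~G. Tang, and C.~Zhang. Spectral properties of hypergraph Laplacian and approximation algorithms. \emph{Journal of the ACM}, 65(3), 2018.

\bibitem{GHIM09} M.~X. Goemans, N.~J.~A. Harvey, S.~Iwata, and V.~Mirrokni. Approximating submodular functions everywhere. In \emph{SODA}, 2009.

\bibitem{Has01} J.~H{\aa}stad. Some optimal inapproximability results. \emph{Journal of the ACM}, 48(4), 2001.

\bibitem{KMS17} S.~Khot, D.~Minzer, and M.~Safra. On independent sets, 2-to-2 games, and Grassmann graphs. In \emph{STOC}, 2017.

\bibitem{KN06} S.~Khot and A.~Naor. Nonembeddability theorems via Fourier analysis. \emph{Mathematische Annalen}, 334, 2006.

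\bibitem{LTW23} L.~C. Lau, K.~C. Tung, and R.~Wang. Cheeger inequalities for directed graphs and hypergraphs using reweighted eigenvalues. In \emph{STOC}, 2023. arXiv:2211.09776.

\bibitem{LM18} P.~Li and O.~Milenkovic. Submodular hypergraphs: $p$-Laplacians, Cheeger inequalities and spectral clustering. In \emph{ICML}, 2018. arXiv:1803.03833.

\bibitem{Lou15} A.~Louis. Hypergraph Markov operators, eigenvalues and approximation algorithms. In \emph{STOC}, 2015.

\bibitem{NN93} J.~Naor and M.~Naor. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM Journal on Computing}, 22(4), 1993.

\bibitem{OAI26} OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{SF11} Z.~Svitkina and L.~Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. \emph{SIAM Journal on Computing}, 40(6), 2011.

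\bibitem{Yos19} Y.~Yoshida. Cheeger inequalities for submodular transformations. In \emph{SODA}, 2019. Theorem numbers refer to arXiv:1708.08781.

\end{thebibliography}

\end{document}
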